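\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\qh}{\hat q}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\G}{\mathsf{G}}

\begin{document}

\title{Exact learning curves of two-layer neural networks\\
with extensively many hidden units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayesian learning of a random two-layer network with $N\to\infty$ independent
hidden units is analyzed rigorously. For a sign or noisy linear output, the
problem is reduced to denoising the teacher function in white noise. The
reduction holds for trees with arbitrary balanced Boolean hidden units, and for
fully connected networks with $d$ Gaussian inputs, $N=O(d)$, spherical weights
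and a centered activation, assuming finite fourth moments. If the second Hermite
coefficient of the activation vanishes, as it does for every odd activation, or
if $N=o(d)$, we obtain the exact learning curve of the fully connected network
for $\al Nd$ examples. For odd nonlinear activations and Ising output couplings
this proves a discontinuous specialization transition. For Gaussian couplings
and a sign output, the limiting curves of these networks and of all the trees
are continuous, and doubling the number of examples divides the limiting Gibbs
error by at most 8. This universal constant is optimal.
\end{abstract}

\maketitle

Statistical mechanics predicts how well a neural network can infer a rule from a
given number of examples \cite{Gyo,OpHa,EnvB}. For the perceptron these
predictions are now theorems \cite{BKMMZ}, and the method has been extended to a
fixed number of hidden units \cite{Aubin}. Rosen-Zvi, Engel and Kanter
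\cite{REK} asked what happens when the hidden layer is as large as the input
layer. They treated a tree of Boolean hidden units by the replica method, using
an overlap between \emph{functions} as order parameter. They found smooth
learning for continuous output couplings and a jump for discrete ones.

For fully connected networks of extensive width, the exact learning curves that
have been proved are, to our knowledge, of two kinds. Either there are so few
examples that the network acts as a noisy perceptron \cite{CKZ,CTB}, or the
activation is quadratic \cite{MTMKZ,XMZK} and the problem is one of matrix
estimation. The regime in which the individual hidden units are discovered has
been described by non-rigorous methods. Schwarze \cite{Schwarze} treated widths
much smaller than the input dimension. Barbier, Camilli, Nguyen, Pastore and
Skerk \cite{BCNPS} treated extensive widths, under the hypothesis that the
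outputs of replicas are jointly Gaussian. They singled out activations without a
second Hermite component and outlined a route to a proof for them; see also
\cite{NgBa}. In this letter we show that the overlap in function space leads to
a complete proof, for trees and fully connected networks at once. We then
determine the order of the transition for Ising and for Gaussian couplings.

We consider teacher networks with output field
\begin{equation}\label{net}
 F(\xi)=\frac1{\sqrt N}\sum_{i=1}^N J_iB_i(\xi),\qquad N\to\infty .
\end{equation}
The couplings $J_i$ are i.i.d.\ and independent of the hidden units $B_i$. Their
law is fixed and symmetric, with $\E J^2=1$ and $\E J^4<\infty$. There are two
architectures.

In the \emph{tree}, $\xi=(\xi_1,\dots,\xi_N)$ consists of i.i.d.\ blocks in
$\mathbb R^L$, and $B_i$ reads only $\xi_i$. The $B_i$ are i.i.d.\ random
functions with values $\pm1$. They are balanced, $\E_\xi B_i=0$. The number $L$,
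the law of a block and the law of $B_i$ are otherwise arbitrary and may depend on
$N$. The symmetric Boolean functions of \cite{REK} are a special case.

In the \emph{fully connected} network, $\xi$ is standard Gaussian in
$\mathbb R^d$, $N=O(d)$, and $B_i(\xi)=\phi(w_i\cdot\xi)$ with $w_i$ independent
and uniform on the unit sphere. The activation $\phi$ is fixed and nonlinear,
with $\E\phi=0$, $\E\phi^2=1$ and $\E\phi^4<\infty$ under the standard Gaussian
law. We expand it in orthonormal Hermite polynomials and put
\begin{equation}
 \phi=\sum_{k\ge1}c_kh_k,\qquad K(u)=\sum_{k\ge2}c_k^2u^k .
\end{equation}

The student knows the law of the teacher and receives $P$ independent examples
$(\xi^\mu,\sigma^\mu)$. The output is either the \emph{sign} output
$\sigma=\sgn F(\xi)$, with $\sgn0=1$, or the \emph{linear} output
$\sigma=F(\xi)+\sqrt\Delta\,z$, with $z$ standard Gaussian and $\Delta>0$ fixed.
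For the sign output, let $\eps_G$ be the probability that a network drawn from
the posterior misclassifies a new input. Let $\eps_B$ be the smallest error
probability of any learning rule. For the linear output, let $\eps_2$ be the
smallest mean square error in predicting $F$ at a new input. All three are
averaged over teacher and examples.

The central quantity is the mutual information $S$ between teacher and examples.
For the sign output, $-S$ is the quenched entropy, that is, the mean logarithm of
the prior volume of the version space. We compare $S$ with the information in a
problem that has no examples. Regard $F$ as a vector in the Hilbert space with
scalar product $F\cdot F'=\E_\xi F(\xi)F'(\xi)$, and observe $Y_t=tF+W_t$. Here
$W$ has independent Brownian coordinates in an orthonormal basis. Equivalently,
one observes $\sqrt t\,F+Z$ with white noise $Z$, and we call $t$ the strength of
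the observation. Choose a scale $D=D_N\to\infty$ for which
\begin{equation}\label{iota}
 \iota(\qh)=\lim_{N\to\infty}\frac1D\,I(F;Y_{\qh D})
\end{equation}
exists for all $\qh\ge0$. The functions on the right vanish at $0$ and are
concave with slopes in $[0,1/2]$, so every scale has this property along a
subsequence.

The output enters through the function
\begin{equation}\label{g}
 g(q)=-2\int Dz\,H(Qz)\ln H(Qz)\quad\text{(sign)},\qquad
 g(q)=\frac12\ln\Big(1+\frac{1-q}{\Delta}\Big)\quad\text{(linear)}.
\end{equation}
Here $Dz$ is the standard Gaussian measure, $H(x)=\int_x^\infty Dz$,
$Q=\sqrt{q/(1-q)}$ and $g(1)=0$. We write $\Gamma=-2g'$.

\begin{theorem}\label{T1}
For either architecture and either output, if \eqref{iota} holds and
$P/D\to\al\in(0,\infty)$, then
\begin{equation}\label{main}
 \frac SD\to s(\al)=\min_{0\le q\le1}\ \sup_{\qh\ge0}
 \Big[\iota(\qh)-\frac{\qh}2(1-q)+\al g(q)\Big].
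\end{equation}
The minimizer $q_\al$ is unique exactly when $s$ is differentiable at $\al$,
hence for all but countably many $\al$. In that case $g(q_\al)=s'(\al)$ and, for
the respective outputs,
\begin{equation}\label{errors}
 \eps_G\to\frac1\pi\arccos q_\al,\qquad
 \eps_B\to\frac1\pi\arccos\sqrt{q_\al},\qquad \eps_2\to1-q_\al .
\end{equation}
\end{theorem}

No relation between $P$ and the size of the network is assumed. In the tree the
hidden units lie in orthogonal subspaces, and the relation between information
and mean square error \cite{GSV} gives
\begin{equation}\label{tree}
 I(F;Y_t)=\frac N2\int_0^{t/N}m(r)\,dr,\qquad
 m(r)=\E\big\|JB-\E[JB\mid\sqrt r\,JB+Z]\big\|^2 .
\end{equation}
Thus the whole learning curve is determined by denoising one hidden unit. In the
fully connected network the units interfere, but the problem can still be solved.
Put $R_0(u)=-\frac12\ln(1-u)-\frac u2$.

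\begin{theorem}\label{T2}
For the fully connected network, suppose that $c_2=0$ and $N=O(d)$, or that
$N=o(d)$. Then \eqref{iota} holds with $D=Nd$ and
\begin{equation}\label{iotafc}
 \iota(\qh)=\E\,\iota_1(\qh J^2),\qquad
 \iota_1(x)=\min_{0\le u<1}\Big[R_0(u)+\frac x2\big(K(1)-K(u)\big)\Big].
\end{equation}
Theorem \ref{T1} therefore applies to $P\sim\al Nd$ examples, with
\begin{equation}\label{sfc}
 s(\al)=\inf_{u:\,\mathbb R\to[0,1)}
 \Big\{\E R_0(u(J))+\al\,g\big(c_1^2+\E[J^2K(u(J))]\big)\Big\},
\end{equation}
the infimum being over measurable functions.
\end{theorem}

Before proving these theorems we record the properties of $g$. It is continuous,
strictly decreasing and concave. This is clear for the linear output. For the
sign output, $H(Qz)$ has the law of the martingale $\Pr(\beta_1>0\mid\beta_q)$,
where $\beta$ is a Brownian motion. It\^o's formula for its binary entropy gives
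\[
 \Gamma(q)=\frac1{1-q}\int Dz\,f(Qz),\qquad
 f(x)=\frac{e^{-x^2}}{2\pi H(x)H(-x)} .
\]
Owen's formula \cite{Owen} reads
$H(x)H(-x)=\pi^{-1}\int_0^1e^{-x^2(1+y^2)/2}(1+y^2)^{-1}dy$. This is log-convex
in $x^2$, so its logarithmic derivative in $x^2$ lies between its initial value
$-2/\pi$ and $-1/2$. Hence $-1/2\le d\ln f/d(x^2)\le-b$, where $b=1-2/\pi$. The
second moment $v$ of the density proportional to $f(x)e^{-x^2/2Q^2}$ therefore
satisfies $(1+Q^2)^{-1}\le v/Q^2\le(1+2bQ^2)^{-1}$. Differentiation shows that
$\lambda(q):=(1-q)\Gamma'(q)/\Gamma(q)$ equals $1-(1-v/Q^2)/(2q)$, and so
\begin{equation}\label{lambda}
 \frac12\le\lambda(q)\le1-\frac b{1-q+2bq}
 \le\min\Big\{\frac2\pi,\ \frac12+0.19\,(1-q)\Big\}.
\end{equation}
In particular $\Gamma$ is increasing, $\Gamma(q)\asymp(1-q)^{-1/2}$ and
$g(q)\asymp(1-q)^{1/2}$.

The proof of Theorem \ref{T1} uses only three properties of the teacher, and
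holds for every sequence of random functions that has them. They are understood
to hold along subsequences as well. Throughout, $C$ and $c$ denote positive
constants independent of $N$.

\begin{lemma}\label{L1}
Both architectures have the following properties.

{\rm(A1)} $\E\|F\|^2=1$, $\|F\|\to1$ in probability, and $\E F(\xi)^4\le C$.

{\rm(A2)} Let $F^1,\dots,F^n$ be copies of $F$, coupled arbitrarily, with $n$
fixed. If $(F^a\cdot F^b)_{a,b}$ converges in probability to a constant matrix
$\Sigma$, then $(F^a(\xi))_a$, at an independent input, converges in law to
$\mathcal N(0,\Sigma)$.

{\rm(A3)} Let $F'$ have the law of $F$ conditioned on an event of probability at
least $c$. Then $F$ and $F'$ can be coupled so that $\E\|F-F'\|^2\to0$.
\end{lemma}

Posterior samples are copies of the teacher. Property (A2) thus establishes the
joint Gaussianity of replicas without any knowledge of how their weights are
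correlated.

\begin{proof}
The symmetry of $J$ gives $\E\|F\|^2=1$ and
$\E F(\xi)^4\le3\,\E J^4\,\E B_1(\xi)^4$. The diagonal part $N^{-1}\sum J_i^2$
of $\|F\|^2$ tends to 1. The off-diagonal part vanishes in the tree. In the fully
connected network it has variance at most $2/d$, because
$|B_i\cdot B_j|\le|w_i\cdot w_j|$. This proves (A1).

With probability tending to one, $\sum J_i^2\le2N$ and $\max|J_i|\le N^{1/3}$.
In the fully connected network the Gram matrix $\G=(w_i\cdot w_j)$ satisfies
$\|\G\|\le C$ with probability at least $1-Ce^{-cd}$ \cite{Ver}. Call a teacher
with these properties good. By Schur's inequality, all entrywise powers of $\G$
have norm at most $\|\G\|$. So the matrix $(B_i\cdot B_j)$ of a good teacher has
norm at most $C$. In the tree it is the identity.

It suffices to prove (A2) for deterministic sequences of good teachers. In the
tree this is Lindeberg's theorem. In the fully connected network, the Hermite
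degrees above $k_0$ have total squared norm at most $C\sum_{k>k_0}c_k^2$, so we
may keep finitely many degrees. The component of degree $k$ is a constant times
the multiple Wiener integral of $T=N^{-1/2}\sum_iJ_iw_i^{\otimes k}$. For $0<j<k$
view $T$ as a $d^j\times d^{k-j}$ matrix. Then
$T=A_j\operatorname{diag}(J_i/\sqrt N)A_{k-j}^{\top}$, where $A_j$ has columns
$w_i^{\otimes j}$ and $\|A_j\|^2\le\|\G\|$. Hence
\[
 \|T^\top T\|_{HS}\le\|T\|_{op}\|T\|_{HS}\le CN^{-1/6}.
\]
These are the norms of the contractions of $T$. By the theorems of
Nualart--Peccati and Peccati--Tudor \cite{NP}, a vector of multiple integrals of
fixed orders, with convergent covariance matrix, is asymptotically Gaussian if the
contractions of each kernel with itself tend to zero. Applying this along
subsequences to all components of all the $F^a$ proves (A2).

The pairs $(J_i,B_i)$ are independent. By Marton's inequality \cite{Marton}, a
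product of $N$ laws and its conditioning on an event of probability at least $c$
can be coupled so that the set $\Lambda$ of differing coordinates has
$\E|\Lambda|\le\sqrt{(N/2)\ln(1/c)}$. Both teachers are good with probability
tending to one, and then
$\|F-F'\|^2\le CN^{-1}\sum_{i\in\Lambda}(J_i^2+J_i'^2)$. This tends to zero in
probability, since $\sum_\Lambda J_i^2\le(|\Lambda|\sum_iJ_i^4)^{1/2}$, and
likewise for $J'$. Bounded fourth moments now give (A3).
\end{proof}

We now supply both kinds of data together. Let $\cD(n,t)$ consist of $n$ examples
and $(Y_v)_{v\le t}$. Brackets $\langle\cdot\rangle$ denote posterior averages,
$F^1,F^2,\dots$ are independent posterior samples, and $\bar F=\langle F\rangle$.
Let $\ell(n,t)$ be the logarithm of the density of the posterior with respect to
the prior, evaluated at the teacher. Put
\[
 S(n,t)=\E\,\ell(n,t)=I(F;\cD(n,t)),\quad M(n,t)=\E\|F-\bar F\|^2,\quad
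 \gamma(n,t)=S(n+1,t)-S(n,t).
\]
The observations are independent given $F$, so $M$ and $\gamma$ are nonincreasing
in both arguments. We use the standard filtering identities \cite{GSV,LS}
\begin{equation}\label{filter}
 d\ell=\tfrac12\|F-\bar F\|^2dt+(F-\bar F)\cdot dW_t,\qquad
 \partial_tS=\tfrac12M,\qquad
 \int_0^\infty\E\|\mathsf C\|_{HS}^2\,dt\le\E\|F\|^2 ,
\end{equation}
where $\mathsf C$ is the posterior covariance. The last bound holds because
$\|\mathsf C\|_{HS}^2\,dt$ is the quadratic variation of the martingale $\bar F$.

The next lemma says that information is continuous in the teacher, with no
dependence on dimension.

\begin{lemma}\label{L2}
Let two random functions be coupled with $\E\|F-F'\|^2\le\eta^2$, where
$0<\eta\le1$. Put $a=\eta(1+\frac12\E\|F'\|^2)$, and let primes refer to the
teacher $F'$. Then $S(n,t)-S'(n,t)$ is at most $a(t+n/\Delta)$ for the linear
output. For the sign output it is at most
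$at+n\,\mathsf h\big(\Pr[\sgn F(\xi)\ne\sgn F'(\xi)]\big)$, where $\mathsf h$ is
the binary entropy.
\end{lemma}

\begin{proof}
Add to the data of $F'$ an observation of $F'$ of strength $\eta t$, and one of
$F-F'$ of strength $(1+1/\eta)t$. A linear combination then yields $F$ plus white
noise of variance $\frac1{(1+\eta)t}+\frac\eta{(1+\eta)t}=\frac1t$. For the linear
output, do the same with the $n$ field values, with $1/\Delta$ in place of $t$.
For the sign output, add the $n$ bits that tell where the two teachers disagree.

The data of $F$ are a function of the enlarged data. Given $(F,F')$ and the
inputs, all observations are independent, so the information they carry about
$(F,F')$ is subadditive. A Gaussian observation carries at most half its strength
times the second moment of its signal, and a bit carries at most its entropy.
Summing these bounds gives the claim.
\end{proof}

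The following interpolation will be used twice. It is a discrete form of the
adaptive interpolation of Barbier and Macris \cite{BM,BKMMZ}. Since it removes one
example at a time, it needs no Gaussian design matrix. Call a sequence of points
$(n,t)$ \emph{$q$-regular} if $F^1\cdot F^2\to q$ in probability.

\begin{lemma}\label{L3}
Let $F$ be a sequence of signals in separable Hilbert spaces satisfying
\eqref{iota}, $\E\|F\|^2=1$ and $\E|\|F\|^2-1|\to0$. Let the examples be any
observations that are i.i.d.\ given $F$. Let $g$ be continuous, concave and
strictly decreasing on $[0,1]$, and $C^1$ on $[0,1)$, with $g(1)=0$. Assume:

{\rm(a)} $\gamma(0,0)\le C$, and $\gamma(n,t)\to g(q)$ along every $q$-regular
subsequence;

{\rm(b)} $\E|\ell(n,t)-S(n,t)|=o(D)$ whenever $n,t=O(D)$.

\noindent Then \eqref{main} holds. Moreover, for every $C$,
\begin{equation}\label{conc}
 \sup_{n\le CD}\frac1D\int_0^{CD}\E\big|F^1\cdot F^2-1+M(n,t)\big|\,dt\to0 .
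\end{equation}
\end{lemma}

\begin{proof}
We begin with \eqref{conc}. Put $h=\E\|\mathsf C\|_{HS}^2$. Expanding around
$\bar F$ gives $\E|F^1\cdot F^2-\|\bar F\|^2|\le h^{1/2}+2h^{1/4}$. By
\eqref{filter}, the average of this bound over $t\in[0,CD]$ tends to zero. Also
$\|\bar F\|^2=\langle\|F\|^2\rangle-\langle\|F-\bar F\|^2\rangle$. It therefore
suffices to show that $e_t=\|F-\bar F_t\|^2$ concentrates around its mean
$M(n,t)$.

Fix $\eta>0$, and let $T=\eta D$ and $\delta_t=M(n,t)-M(n,t+T)$. For
$t\le v\le t+T$ we have $\E\|\bar F_v-\bar F_t\|^2\le\delta_t$, hence
$\E|e_v-e_t|\le2\sqrt{\delta_t}$. The first identity in \eqref{filter} gives
\[
 \E\Big|e_t-\frac2T\big(\ell(n,t+T)-\ell(n,t)\big)\Big|
 \le2\sqrt{\delta_t}+\frac2{\sqrt T}.
\]
By (b), $\E|e_t-M(n,t)|\le4\sqrt{\delta_t}+o(1)$, uniformly in $n,t\le CD$. Since
$\int_0^{CD}\delta_t\,dt\le\eta D$, letting $\eta\to0$ proves \eqref{conc}.

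Write $q(n,t)=1-M(n,t)$. By (a) and compactness, $\gamma(n,t)-g(q(n,t))$ tends to
zero along any sequence on which the integrand of \eqref{conc} does. It is also
bounded. Consequently
\begin{equation}\label{local}
 \sup_{n\le CD}\frac1D\int_0^{CD}\big|\gamma(n,t)-g(q(n,t))\big|\,dt\to0 .
\end{equation}

Let $x:[0,1]\to[0,x_*]$ be nondecreasing, with $x_*<\infty$. Draw $t_P$ uniformly
from $[0,\eta D]$ and set, for $n=P-1,\dots,0$,
\[
 q_n=q(n,t_{n+1}),\qquad x_n=x(q_n),\qquad t_n=t_{n+1}+x_n .
\]
By \eqref{filter},
\[
 S(n+1,t_{n+1})-S(n,t_n)=g(q_n)-\frac{x_n}2(1-q_n)+\mathrm{err}_n .
\]
Here $|\mathrm{err}_n|$ is at most the value at $t=t_{n+1}$ of
\[
 |\gamma(n,t)-g(q(n,t))|+\frac{x_*}2\big[M(n,t)-M(n,t+x_*)\big].
\]
The second term has bounded integral in $t$. Since $q(n,\cdot)$ is nondecreasing,
the map $t_P\mapsto t_{n+1}$ is increasing and does not shrink distances. So
$t_{n+1}\in[0,CD]$ has density at most $1/(\eta D)$, and \eqref{local} gives
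$\E|\mathrm{err}_n|\to0$ uniformly in $n$. Sum over $n$ and use
$0\le\partial_tS\le1/2$. For some value of $t_P$ we obtain
\begin{equation}\label{sumrule}
 \Big|S(P,0)-S\Big(0,\sum_nx_n\Big)
 -\sum_n\Big[g(q_n)-\frac{x_n}2(1-q_n)\Big]\Big|\le\eta D+o(D).
\end{equation}

Define the convex function $g^*(x)=\max_q[g(q)-x(1-q)/2]$. At $x=\Gamma(p)$ the
maximum is attained at $q=p$. We claim that
\begin{equation}\label{dual}
 \lim\frac{S(P,0)}D=\inf_{0\le p<1}
 \big[\iota(\al\Gamma(p))+\al g^*(\Gamma(p))\big].
\end{equation}
The upper bound follows from \eqref{sumrule} with $x\equiv\Gamma(p)$. For the
lower bound fix $p_0<1$ and take $x(q)=\Gamma(\min\{q,p_0\})$. If $q_n\le p_0$,
the $n$th bracket in \eqref{sumrule} equals $g^*(x_n)$. Otherwise it is
nonnegative, while $g^*(x_n)\le g(p_0)$. By Jensen's inequality the sum is at
least $P[g^*(\bar x)-g(p_0)]$, where the mean $\bar x$ of the $x_n$ lies in
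$\Gamma([0,p_0])$. The convergence in \eqref{iota} is locally uniform, so letting
$\eta\to0$ and $p_0\to1$ proves \eqref{dual}.

Finally put $R(q)=\sup_{\qh\ge0}[\iota(\qh)-\qh(1-q)/2]$. Concavity gives
\begin{equation}\label{legendre}
 \iota(\qh)=\min_{0\le q\le1}\Big[R(q)+\frac{\qh}2(1-q)\Big],\qquad
 g(q)=\inf_{0\le p<1}\Big[g^*(\Gamma(p))+\frac{\Gamma(p)}2(1-q)\Big].
\end{equation}
Insert the first identity in \eqref{dual} and exchange the two infima. The result
is $\min_q[R(q)+\al g(q)]$, which is \eqref{main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We first check (a). Clearly $\gamma(0,0)\le g(0)$. At $q$-regular points, (A1) and
(A2) show that $(F^a(\xi))_{a\ge1}$ converges in law to
$(\sqrt q\,z+\sqrt{1-q}\,z_a)_{a\ge1}$, with independent standard Gaussians
$z,z_a$. Given the data and $\xi$, the $F^a(\xi)$ are i.i.d.\ from the posterior
law $\nu$ of $F(\xi)$. Hence the random measure $\nu$ converges in law to
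$\mathcal N(\sqrt q\,z,1-q)$.

For the sign output, $\mathsf p=\nu([0,\infty))$ converges in law to $H(Qz)$,
interpreted as a fair bit if $q=1$. Thus $\gamma=\E\,\mathsf h(\mathsf p)\to g(q)$.
The two errors $\E\,2\mathsf p(1-\mathsf p)$ and $\E\min\{\mathsf p,1-\mathsf p\}$
tend to $\pi^{-1}\arccos q$ and $\pi^{-1}\arccos\sqrt q$.

For the linear output, $\gamma$ is the mean information of a scalar Gaussian
channel with input law $\nu$. Lower semicontinuity of information gives
$\liminf\gamma\ge g(q)$. The Gaussian capacity bound and Jensen's inequality give
$\gamma\le\frac12\ln(1+M/\Delta)$, and $M=1-\E F^1\cdot F^2\to1-q$. This proves (a).

For (b), first condition on $F$. Removing example $\mu$ lowers $\ell$ by
\[
 j_\mu=\ln\frac{p(\sigma^\mu\mid F(\xi^\mu))}
 {\langle p(\sigma^\mu\mid F^1(\xi^\mu))\rangle_{\setminus\mu}},
\]
where $p$ is the likelihood of the output and the posterior omits that example.
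For the sign output, $\E j_\mu^2\le2\max_{0<y\le1}y\ln^2y$. For the linear output,
$\E e^{-j_\mu}\le1$, and Jensen's inequality gives
$j_\mu\le\langle(\sigma^\mu-F^1(\xi^\mu))^2\rangle_{\setminus\mu}/(2\Delta)$. So
$\E j_\mu^2\le C$ by (A1). The gradient of $\ell$ in $Z=W_t/\sqrt t$ is
$\sqrt t\,(F-\bar F)$. The Efron--Stein and Gaussian Poincar\'e inequalities yield
\[
 \E\operatorname{Var}(\ell\mid F)\le Cn+t .
\]

It remains to control $k(F)=\E[\ell\mid F]$. This is the relative entropy of the
law of the data given $F$ with respect to their unconditional law. In particular
$k\ge0$ and $\E k=S(n,t)=O(D)$. Suppose that the event
$A=\{k\le S(n,t)-\eta D\}$ has probability at least $c$ along a subsequence. Let
$S'$ be the information for the prior conditioned on $A$. Then
$\E[k\mid A]\ge S'$, because the difference is a relative entropy. In the coupling
of (A3) the signs of the two fields differ with probability $o(1)$, since $F(\xi)$
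is asymptotically standard Gaussian. Lemma \ref{L2} therefore gives
$S'\ge S(n,t)-o(D)$, contradicting the definition of $A$. Hence $\Pr(A)\to0$ for
every $\eta>0$, and $\E|k-\E k|=2\E(\E k-k)_+=o(D)$. This proves (b), and with it
\eqref{main}.

The function $s(\al)=\min_q[R(q)+\al g(q)]$ is concave, and $g(q)$ is a
supergradient for every minimizer $q$. So minimizers are nondecreasing in $\al$,
and differentiability implies uniqueness. Conversely, $R$ is lower semicontinuous,
so limits of minimizers are minimizers. Uniqueness thus forces the two one-sided
derivatives to agree.

Suppose that $s$ is differentiable at $\al$. For any $t_N=o(D)$, the function
$S(n,t_N)$ is concave in $n$ and differs from $S(n,0)$ by $o(D)$. Therefore
$\gamma(P,t_N)\to s'(\al)=g(q_\al)$. By \eqref{conc} we can choose $t_N=o(D)$ at
which the integrand tends to zero for $n=P$. By (a) and the strict monotonicity of
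$g$, the points $(P,t_N)$ are then $q_\al$-regular. So \eqref{errors} holds for a
student who also sees $Y_{t_N}$.

To remove this observation, let $\rho$ and $\rho'$ be the predictive laws of a new
output without and with it. The mean relative entropy of $\rho'$ with respect to
$\rho$ is $\gamma(P,0)-\gamma(P,t_N)\to0$. By Pinsker's inequality,
$\E\|\rho-\rho'\|_1^2\to0$, which settles the sign output. For the linear output,
the squared difference of the predictive means is at most
$\|\rho-\rho'\|_1\int\sigma^2\,d(\rho+\rho')$. Its expectation tends to zero by
the Cauchy--Schwarz inequality and (A1).
\end{proof}

We shall also need the saddle point equation. If $q<1$ is a minimizer in
\eqref{main}, it remains one when the concave function $g$ is replaced by its
tangent at $q$. By \eqref{legendre}, $(1-q)/2$ is then a supergradient of $\iota$
at $\al\Gamma(q)$. Wherever $\iota$ is differentiable this reads
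\begin{equation}\label{fixed}
 1-q=2\iota'(\al\Gamma(q)).
\end{equation}

Let us now solve the denoising problem of the fully connected network. The point
is that a trial weight vector gains no more by overlapping several teacher units
than by overlapping a single direction.

\begin{proof}[Proof of Theorem \ref{T2}]
By Lemma \ref{L2} with $n=0$, both sides of \eqref{iotafc} are continuous under
mean square approximation of $J$ and $\phi$, uniformly in $N$. We may thus assume
that $J$ takes finitely many values and that $\phi$ is a Hermite truncation. Write
$\psi_w(\xi)=\sum_{k\ge2}c_kh_k(w\cdot\xi)$, so that
$\psi_w\cdot\psi_{w'}=K(w\cdot w')$.

We start with one unit. Let $I_1(t)=I(w;\sqrt t\,\psi_w+Z)$. Apply Lemma \ref{L3}
to the signal $w\in\mathbb R^d$, with $D=d$ and with independent observations
$\psi_w+Z$ as examples. Comparison with a Gaussian vector through Lemma \ref{L2}
shows that the limit \eqref{iota} is $\frac12\ln(1+\qh)$, so that $R=R_0$.
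Condition (b) holds by the Poincar\'e inequality, because $\E[\ell\mid w]$ is
constant by rotation invariance.

For (a), put $\dot\psi=\psi_w-\langle\psi_w\rangle$. Given the data, one more
observation carries information $\frac12\langle\|\dot\psi\|^2\rangle$ minus the
relative entropy of $\dot\psi+Z$ with respect to $Z$. That relative entropy lies
between $0$ and $\ln\langle\exp(\dot\psi^1\cdot\dot\psi^2)\rangle$. At $u$-regular
points $\psi^1\cdot\psi^2\to K(u)$, so the bounded variable
$\dot\psi^1\cdot\dot\psi^2$ tends to zero in probability. Hence (a) holds with
$g(u)=[K(1)-K(u)]/2$. Since $n$ observations of strength one amount to one
observation of strength $n$, we obtain
\begin{equation}\label{one}
 I_1(xd)/d\to\iota_1(x).
\end{equation}

Return to the network, observed with strength $\qh Nd$. Its linear component lies
in a space of dimension $d$ and carries information at most
$\frac d2\ln(1+CN)=o(Nd)$. The couplings carry information $O(N)$. We may
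therefore discard the linear component and condition on the couplings, ordered so
that $|J_1|\ge|J_2|\ge\cdots$. With $r=\qh d$, the chain rule expresses the
remaining information as
\[
 \sum_iI(w_i;Y^{(i)}),\qquad Y^{(i)}=\sqrt r\sum_{j\ge i}J_j\psi_{w_j}+Z .
\]
Fix $i$ and put $t=rJ_i^2$. Revealing the other units shows that
$I(w_i;Y^{(i)})\le I_1(t)$. We prove the reverse inequality up to $o(d)$,
uniformly in $i$.

The geometric ingredient is as follows. For each $\eta>0$, with probability at
least $1-Ce^{-cd}$, there is a set $\mathcal U$ of $e^{o(d)}$ unit vectors,
depending only on the $w_j$, such that
\begin{equation}\label{geom}
 \sum_{j=1}^NK(|w\cdot w_j|)\le\max_{e\in\mathcal U}K(w\cdot e)+\eta
 \qquad\text{for all unit vectors }w .
\end{equation}
To see this, fix a small $\tau>0$. If $N=o(d)$, let the family $\mathcal A$ consist
of the single set $\{1,\dots,N\}$. Otherwise $c_2=0$, and we let $\mathcal A$
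consist of all index sets of size $k=\lceil C/\tau^2\rceil$, where $\|\G\|\le C$.
Since $\sum_j(w\cdot w_j)^2\le C$, some $A\in\mathcal A$ contains every $j$ with
$|w\cdot w_j|>\tau$. Since $K(u)\le u^3$ on $[0,1]$, the indices outside $A$
contribute at most $C\tau$ to \eqref{geom}.

In both cases, with probability at least $1-Ce^{-cd}$, all submatrices $\G_A$ with
$A\in\mathcal A$ have norm at most $1+\tau$. This follows from the singular value
bound \cite{Ver} in the first case, and from
$\max_{j\ne j'}|w_j\cdot w_{j'}|\le\tau/k$ in the second. The function
$y\mapsto K(\sqrt y)$ is superadditive on $[0,\infty)$. With $\Pi_A$ the projection
on the span of $(w_j)_{j\in A}$, it follows that
\[
 \sum_{j\in A}K(|w\cdot w_j|)\le K\big(\sqrt{1+\tau}\,|\Pi_Aw|\big).
\]
Let $\mathcal U$ be the union of $\tau$-nets of the unit spheres of these spans.
Its size is at most $(3/\tau)^N$ in the first case and $(3N/\tau)^k$ in the second.
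Some $e\in\mathcal U$ has $w\cdot e$ within $\tau$ of $|\Pi_Aw|$. As $K$ is a
polynomial, \eqref{geom} follows for small $\tau$.

We may assume $J_i\ge0$, by changing the sign of $Y^{(i)}$. With $dw$ the uniform
law on the sphere, the variational formula for relative entropy gives
\begin{equation}\label{DV}
 I(w_i;Y^{(i)})\ge\sqrt t\;\E\,\psi_{w_i}\cdot Y^{(i)}
 -\E\ln\int dw\;e^{\sqrt t\,\psi_w\cdot Y^{(i)}} .
\end{equation}
The first term is $tK(1)+o(d)$, because
$N|\E K(w_1\cdot w_2)|\le N(c_2^2/d+3/d^2)\to0$. For a unit vector $e$ define
\[
 \mathcal Z(e)=\int dw\,\exp\big(\sqrt t\,\psi_w\cdot Z+tK(w\cdot e)\big).
\]
For a single unit \eqref{DV} is an equality. By rotation invariance,
$\E\ln\mathcal Z(e)=tK(1)-I_1(t)$ for every $e$.

Since $|J_j|\le J_i$ for $j\ge i$, inequality \eqref{geom} bounds the integral in
\eqref{DV} by $\exp(\eta t)\sum_{e\in\mathcal U}\mathcal Z(e)$. Each
$\ln\mathcal Z(e)$ is $\sqrt t$-Lipschitz in $Z$, and $\mathcal U$ is independent
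of $Z$. Gaussian concentration gives
\[
 \E_Z\ln\sum_{e\in\mathcal U}\mathcal Z(e)
 \le tK(1)-I_1(t)+\ln|\mathcal U|+\sqrt{2t\ln|\mathcal U|}.
\]
The event on which \eqref{geom} fails contributes $O(Nd\,e^{-cd})$. Thus
$I(w_i;Y^{(i)})\ge I_1(t)-\eta t-o(d)$. Summing over $i$, averaging over the
couplings, using \eqref{one} and letting $\eta\to0$ proves \eqref{iotafc}.

Finally, for the original $J$ and $\phi$, put $q[u]=c_1^2+\E[J^2K(u(J))]$. Then
\eqref{iotafc} reads
$\iota(\qh)=\inf_u\{\E R_0(u(J))+\qh(1-q[u])/2\}$. Inserting this in \eqref{dual}
and using the second identity of \eqref{legendre} gives \eqref{sfc}.
\end{proof}

We turn to the shape of the learning curve, beginning with Ising couplings.

\begin{theorem}\label{T3}
Let $J_i=\pm1$.

{\rm(i)} For the fully connected network with $c_2=0$, $D=Nd$ and either output,
the number
\begin{equation}\label{als}
 \al_s=\min_{0<u<1}\frac{R_0(u)}{g(c_1^2)-g(c_1^2+K(u))}
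\end{equation}
is positive and finite. There is $\delta>0$ such that $q_\al=c_1^2$ for
$\al<\al_s$, and $q_\al\ge c_1^2+\delta$ for $\al>\al_s$.

{\rm(ii)} Consider the tree with $D=N$ and the sign output, with a fixed input
law and a fixed, finitely supported law of the hidden units. There are
$\al_d\in(0,\infty)$ and $\delta>0$ such that $q_\al\le1-\delta$ for $\al<\al_d$,
and $q_\al=1$ for $\al>\al_d$.
\end{theorem}

\begin{proof}
(i) Here $\iota=\iota_1$, so $s(\al)=\min_u[R_0(u)+\al g(c_1^2+K(u))]$ with scalar
$u$. Comparing supergradients shows that $q_\al=c_1^2+K(u)$ for a minimizing $u$,
wherever $s$ is differentiable. The ratio in \eqref{als} diverges as $u\to1$. It
also diverges as $u\to0$, because $R_0(u)\sim u^2/4$ and $K(u)=O(u^3)$. So its
minimum is attained and positive. Below $\al_s$ the only minimizer is $u=0$. For
$\al_s<\al\le\al_s+1$ a minimizer has ratio less than $\al_s+1$, and is therefore
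bounded away from zero. Monotonicity in $\al$ completes the proof.

(ii) The signal $JB$ takes finitely many values, so $m(r)\le Ce^{-cr}$ in
\eqref{tree}. By \eqref{fixed}, a minimizer $q<1$ satisfies
$1-q\le C\exp(-c\al/\sqrt{1-q})$. This is impossible for large $\al$. It also keeps
$q$ away from 1 when $\al$ is bounded away from zero. For small $\al$ the value
$q=1$ is not a minimizer, since $s(\al)\le\al\ln2<\iota(\infty)=R(1)$. Monotonicity
again gives the claim.
\end{proof}

For $\phi=\sgn$ and the sign output, part (i) concerns the fully connected
committee machine. Then $c_1^2=2/\pi$ and $K(u)=\frac2\pi(\arcsin u-u)$. The Gibbs
error stays at $\pi^{-1}\arccos(2/\pi)\cong0.28$ up to $\al_s$, which is
numerically about $7.7$, and then jumps. This is the transition predicted in
\cite{Schwarze}. It occurs at the same number of examples per weight for all
widths $1\ll N=O(d)$.

Let us finally consider continuous couplings and the sign output. Only the
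direction of the coupling vector matters, so Gaussian couplings are equivalent to
the spherical ones of \cite{REK}. They remove the jump whatever the hidden units
of the tree may be.

\begin{theorem}\label{T4}
Let the $J_i$ be standard Gaussian, with the sign output. For a tree let $m$ be
given by \eqref{tree}. For a fully connected network as in Theorem \ref{T2} let
$m=2\iota'$. Then, for every $\al>0$, the equation
\begin{equation}\label{eq}
 1-q=m(\al\Gamma(q))
\end{equation}
has a unique solution $q\in[0,1)$. The function $\eps(\al)=\pi^{-1}\arccos q$ is
continuous and nonincreasing, and
\begin{equation}\label{cube}
 \al^3\eps(\al)\quad\text{is nondecreasing.}
\end{equation}
For the fully connected network, $\eps_G\to\eps(\al)$ whenever $P/(Nd)\to\al$. For
trees, $|\eps_G-\eps(P/N)|\to0$ as $N\to\infty$, uniformly in $P\ge1$, in $L$, and
in the laws of the inputs and hidden units. No exponent smaller than $3$ makes
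\eqref{cube} true for all trees.
\end{theorem}

\begin{proof}
We first show that $m$ is locally Lipschitz on $(0,\infty)$ and that, almost
everywhere,
\begin{equation}\label{kappa}
 0\le\kappa(r):=-\frac{rm'(r)}{m(r)}\le\frac{3-m(r)}2 .
\end{equation}
For the tree, $m$ is nonincreasing, and revealing $B$ gives $m(r)\ge1/(1+r)$. The
quantity $rm(r)$ is the least error in estimating $vB$ from $vB+Z$ when
$v\sim\mathcal N(0,r)$. Hence
\[
 r^{3/2}m(r)=\min_{\hat V}\int\frac{dv}{\sqrt{2\pi}}\;e^{-v^2/2r}\;
 \E\|vB-\hat V(vB+Z)\|^2 .
\]
For each estimator $\hat V$ the right side increases with $r$. So $r^{3/2}m$ is
nondecreasing, and $m$ is locally Lipschitz. Now use the estimator that is optimal
at $r$ at slightly smaller values of $r$. Writing $X=JB$ and $\bar X$ for its
posterior mean, we obtain at points of differentiability
\[
 \tfrac32m+rm'\ge\tfrac12\,\E\big[J^2\|X-\bar X\|^2\big]
 \ge\tfrac12\big(\E\,X\cdot(X-\bar X)\big)^2=\tfrac12m^2 .
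\]
This is \eqref{kappa}. For the fully connected network, $m_1=2\iota_1'$ takes
values in $(0,1]$, and
\begin{equation}\label{mix}
 r^{3/2}m(r)=r^{3/2}\,\E[J^2m_1(rJ^2)]
 =\int\frac{dv}{\sqrt{2\pi}}\;e^{-v^2/2r}\,v^2m_1(v^2).
\end{equation}
Differentiation gives $\frac32m+rm'=\frac12\E[J^4m_1(rJ^2)]\ge\frac12m^2$ as well.

The solutions of \eqref{eq} are parametrized by $r>0$ through $q=1-m(r)$ and
$\al=r/\Gamma(q)$. By \eqref{lambda} and \eqref{kappa},
\begin{equation}\label{pi3}
 1\ge\frac{d\ln\al}{d\ln r}=1-\kappa\lambda\ge1-\frac3\pi>0 .
\end{equation}
This proves existence, uniqueness, continuity and monotonicity.

For \eqref{cube}, put $y=\sqrt{m/(2-m)}$, so that $\pi\eps=2\arctan y$. The
inequality $\arctan y\ge y/(1+y^2/3)$ gives
\[
 \omega:=\frac{d\ln\eps}{d\ln m}=\frac y{2\arctan y}
 \le\frac12+\frac m{6(2-m)}\le\frac12+\frac{m(1+m)}{12}.
\]
Together with \eqref{lambda}, this yields
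$3\lambda+\omega\le2+\frac23m+\frac29m^2\le6/(3-m)$. Therefore
\[
 \frac{d\ln(\al^3\eps)}{d\ln r}=3-\kappa(3\lambda+\omega)\ge0 .
\]

Next we identify the solution with $q_\al$. Suppose that $2\iota'$ is positive and
satisfies \eqref{kappa}. Then $\iota'(r)\ge cr^{-3/2}$ for $r\ge1$. If
$\iota(\infty)$ is finite, \eqref{dual} gives, for $p$ close to 1,
\[
 s(\al)\le\iota(\al\Gamma(p))+\al g(p)
 \le\iota(\infty)-c(1-p)^{1/4}+C(1-p)^{1/2}<\iota(\infty).
\]
Thus $s(\al)<\iota(\infty)=R(1)$ in every case, and $q=1$ is not a minimizer. By
\eqref{fixed} and \eqref{pi3}, the minimizer is unique and solves \eqref{eq}. This
settles the fully connected network.

For the uniform statement take any sequence of trees, with functions $m_N$, and any
$P=P_N$. Suppose first that $P\to\infty$, and choose $D=P$ and $\al=1$. Inequality
\eqref{kappa} says that $m$ is nonincreasing and $r^{3/2}m/(3-m)$ is nondecreasing.
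Along a subsequence, $m_N(rP/N)$ therefore converges locally uniformly on
$(0,\infty)$ to a function $2\iota'$ with the same two properties. The limit is
either identically zero or everywhere positive. In the first case $q_\al=1$, and
the solutions of $1-q=m_N(\Gamma(q)P/N)$ tend to 1. In the second case these
solutions tend to $q_\al$, by \eqref{pi3} and the previous paragraph. Either way,
Theorem \ref{T1} gives $\eps_G-\eps(P/N)\to0$.

If $P$ stays bounded, compare with $\lfloor\sqrt N\rfloor$ examples. Both $\eps_G$
and $\eps(P/N)$ are nonincreasing in $P$ and at most $1/2$. Since
$m_N(r)\ge1/(1+r)$, both tend to $1/2$.

For optimality take uniform binary inputs and the uniform law on all symmetric
Boolean functions. Let $L\to\infty$ with $N$, and put $D=N2^{L-1}$. A hidden unit
has $2^{L-1}$ independent coordinates $\pm2^{-(L-1)/2}$. As in the proof of Theorem
\ref{T2}, conditioning on the couplings changes the information by $o(D)$. So
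$2\iota'$ has the form \eqref{mix}, where $m_1$ is now the mean square error for a
single random sign. It decays exponentially, so $\iota'(r)\asymp r^{-3/2}$ for
large $r$. Then \eqref{fixed} gives $(1-q)^{1/4}\asymp\al^{-3/2}$, that is,
$\eps(\al)\asymp\al^{-3}$. This curve is a pointwise limit of rescaled tree curves,
which excludes every smaller exponent.
\end{proof}

For fixed $L$, the calculation of \cite{REK} gives an error that eventually decays
as the inverse of the number of examples. The last paragraph shows that for large
$L$ the same network follows an inverse cube law on the scale of $N2^{L-1}$
examples. By \eqref{cube}, no choice of Boolean hidden units gives a steeper
limiting curve.

In conclusion, we have reduced Bayesian learning in wide two-layer networks to
denoising in function space. This gives exact learning curves for trees with
arbitrary balanced Boolean units. It also gives them for fully connected networks
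with Gaussian inputs and spherical weights, when $c_2=0$ and $N=O(d)$ or when
$N=o(d)$. The contrast between discrete and continuous couplings found in
\cite{REK} is thereby proved, and for the sign output and odd activations it
persists when all hidden units share their inputs. Two questions remain open. For
$c_2\ne0$ and $N$ proportional to $d$, Theorem \ref{T1} still applies, but $\iota$
then involves the factorization of a matrix of extensive rank and we have not
evaluated it. Also, the theorems describe what can be inferred from the examples,
and do not say whether an efficient algorithm attains these errors.

\end{document}
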